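# What Uniform Newscast Can Infer

Claude

*Autonomous unpublished manuscript*

## Abstract

We study arbitrary protocols for uniform Newscast, in which each of $n$ nodes calls one random node per cycle. Suppose that every node must estimate a quantity of its own, under a known model and a bounded loss. We prove that $T$ cycles with $B\ge\log_2 n$ bits per contact are no better, up to average loss $\varepsilon$, than showing each node the observations and correct answers of $O(BT^2/\varepsilon^2)$ random nodes. It follows that for posterior means in any polynomially conditioned Gaussian model, under truncated squared loss, every protocol can be replaced by that many weighted averages. We also prove a lower bound for learning a single number. For a $d$-component Gaussian mixture in $d+1$ dimensions whose samples are split between two nodes, estimating one parameter at rate $n^{-1/2}$ takes $\Omega(\min\{d/(B\log n),\sqrt{n/(B\log n)}\})$ cycles.

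## 1 Introduction

Gossip is attractive for learning from distributed data because it needs no routing: random contacts alone compute an average in $O(\log n)$ cycles [1]. Kowalczyk and Vlassis [2] used this to decentralize the EM algorithm, alternating a local E-step with a gossip-based M-step. They left open what can be done when the E-step is not local, because a sample is split over several nodes, and whether gossip extends to inference in general graphical models.

Both questions concern the power of gossip beyond averaging. They cannot be settled by analyzing one algorithm, since nodes may relay, code and combine data in arbitrary ways. Cut arguments do not settle them either. Every balanced cut is crossed by order $n$ contacts per cycle, and each node wants only one number.

In this paper we bound what *any* protocol can achieve with uniformly random contacts and bounded messages or memories. The main idea is that, for a typical node, the network can be replaced by a short record that is common to all nodes (Theorem 1). This has three consequences. First, for any inference task with bounded loss, gossip cannot beat the learning curve of the task (Theorem 2). Second, in polynomially conditioned Gaussian models, local steps and averages can replace every protocol (Theorem 3). On devices with $O(\log n)$ bits of memory they lose only a factor $O(\log^2 n)$ in time, at any fixed tolerance in the loss. Third, splitting the samples of a high-dimensional Gaussian mixture can raise the cost of learning one parameter from $O(\log n)$ cycles to about $\sqrt n$ (Theorem 4).

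Our approach differs from earlier lower bounds for gossip, which count messages [3], follow the spread of a rumor [4], or use the fact that a node must receive many items [5]. Su and Vu [6] point out that their polynomial bounds for data summarization, which rest on small cuts, do not apply directly to gossip. Neely and Modiano [7] prove a delay–capacity tradeoff under random contacts for schemes that replicate packets, and Colin et al. [8] prove bounds for first-order methods with pairwise objectives. We place no restriction on the form of the protocol. EM algorithms for split features are given in [9]. We know of no earlier polynomial lower bound for estimating a single number by unrestricted gossip, in a task that direct addressing solves in logarithmic time.

## 2 Gossip protocols and inference tasks

Node $i\in\{1,\dots,n\}$ has a read-only observation $x_i$ of any size, and an initially empty memory. A run has $T\ge1$ cycles and $N=nT$ steps. At step $t$, node $u_t$ calls a fresh uniformly random node $f_t$, and nothing happens if $f_t=u_t$. Each node is the caller once per cycle, in a fixed order. The two nodes know $t$ and each other's identity. At the end, each node outputs a function of its observation and memory. Local computation and program size are unrestricted.

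We consider two resource limits, with $B,M\ge\log_2 n$, and assign to each a *budget* $K$.

* **$B$-bit contacts**, $K=BT^2$. The two nodes exchange $B$ bits, speaking in turn. Memory is unlimited, so we take it to be the list of the node's past contacts (step, partner and bits exchanged).
* **$M$-bit memories**, $K=MT$. The two new memories are arbitrary functions of the step, the identities, and both nodes' memories and observations.

Our lower bounds hold for every fixed value of the protocol's random bits, so we treat protocols as deterministic.

An *inference task* is a known joint distribution of observations $x_i$ and targets $y_i$, with losses $\ell_i(\hat y_i,y_i)\in[0,1]$. The *loss* of a protocol is $\frac1n\sum_iE\,\ell_i(\hat y_i,y_i)$, where $\hat y_i$ is the output of node $i$. We call $e_j=(j,x_j,y_j)$ an *example*. The *learning curve* $R(m)$ is the smallest loss attainable when $\hat y_i$ may depend on $i$, $x_i$ and $\{e_j:j\in S\}$, for a uniformly random set $S$ of $m$ nodes. Thus $R(0)$ is the loss without communication.

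Throughout, $C$ denotes an absolute constant whose value may change, and $H$ and $I$ denote entropy and mutual information in nats. The function $\mathrm{kl}(a\|b)=a\log(a/b)-a+b$ is jointly convex and homogeneous. It satisfies $\mathrm{kl}(a\|b)\ge(\sqrt a-\sqrt b)^2$ and

$$\frac{(a-b)^2}{2\max(a,b)}\le \mathrm{kl}(a\|b)\le\frac{(a-b)^2}{b}.\tag{1}$$

Let $h(P,Q)=\|\sqrt P-\sqrt Q\|_2$ be the Hellinger distance. For distributions $P,Q$ and any $F$ with values in $[0,1]$,

$$|E_PF-E_QF|\le h(P,Q),\qquad E_PF\le 2E_QF+2h^2(P,Q).\tag{2}$$

## 3 Newscast computing and decoupling

A node cannot choose its partners, so it is natural to think that it merely samples the network. The difficulty is feedback: its later partners may have been influenced by its earlier contacts. We therefore compare the node with a listener who samples the same run without affecting it.

The following lemma bounds the cost of removing feedback from any adapted sequence. Its $Z'$ is the classical decoupled tangent sequence [10], and the device of hiding a sample in a pair appears in [11]. The important feature is that the information terms involve only the decoupled copies, and that no factor depending on $N$ appears.

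**Lemma 1.** *Let $\omega_0,\dots,\omega_N$ be the successive histories of a random process with finitely many outcomes, with $\omega_0$ constant. Let $Z_t$ be a function of $\omega_t$, and let $\mu_t$ be its law given $\omega_{t-1}$. Given $\omega_N$, draw all $Z'_t,Z''_t$ independently from $\mu_t$. Then the laws of the sequences $Z$ and $Z'$ satisfy*

$$h^2(Z,Z')\le240\sum_{t=1}^N I_t,\qquad I_t=I(Z_t;Z'_{>t},Z''_{>t}\mid\omega_{t-1}).$$

*Proof.* Let $U_t$ be $(Z_t,Z'_t)$ or $(Z'_t,Z_t)$ according to an independent fair bit $\sigma_t$. Let $P$ be the joint law of $(\omega_N,U,\sigma)$. Let $Q_t(v\mid\omega_t)$ be the conditional probability that $(Z'_s,Z''_s)_{s>t}=v$, and let $Q$ be the law under which $U\sim Q_0$ and $\sigma$ is independent and uniform. Selecting entries of $U$ according to $\sigma$ gives $Z$ under $P$ and a copy of $Z'$ under $Q$. So it suffices to compare the two laws of $(U,\sigma)$.

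*Trimming.* We define subprobabilities $p_t(\cdot\mid\omega_t)\le eQ_t(\cdot\mid\omega_t)$ backwards, starting from $p_N=Q_N=1$. Fix $\omega_{t-1}$ and $v$, and write $\mu=\mu_t$. Let $\alpha(z)$ and $\beta(z)$ be the expectations of $p_t(v\mid\omega_t)$ and $Q_t(v\mid\omega_t)$ given $\omega_{t-1}$ and $Z_t=z$, so that $\alpha\le e\beta$. Write $\langle\cdot\rangle$ for the average over independent $z,z'\sim\mu$, and put $c=(\alpha(z)+\alpha(z'))/2$ and $\bar\beta=\langle\beta\rangle$. At the argument $((z,z'),v)$ we have $Q_{t-1}=\mu(z)\mu(z')\bar\beta$, and we define

$$p^\circ_{t-1}=\mu(z)\mu(z')\,c,\qquad p_{t-1}=\min(p^\circ_{t-1},eQ_{t-1}).$$

Let $\chi_t=p_t/p_t^\circ$, with $0/0=1$ and $\chi_N=1$. Let $\tilde P$ be $P$ multiplied by $\prod_t\chi_t(U_{>t}\mid\omega_t)$. Backward induction gives

$$E_P\Big[\mathbf 1\{U_{>t}=v\}\prod_{s\ge t}\chi_s\,\Big|\,\omega_t\Big]=p_t(v\mid\omega_t).\tag{3}$$

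Hence $U$ has law $p_0$ under $\tilde P$. The total mass of $\tilde P$ is $1-\kappa$, where $\kappa=\sum_{t<N}\kappa_t$ and $\kappa_t=E\sum_v(p^\circ_t-p_t)$.

*One step.* Put $g=\langle\alpha\log\alpha\rangle-\langle c\log c\rangle$. Pinsker's inequality for two points gives

$$g\ge\Big\langle\frac{(\alpha(z)-\alpha(z'))^2}{8c}\Big\rangle\ge\tfrac12\mathrm{Var}_\mu\sqrt\alpha.$$

We claim that

$$\langle\alpha\log(\beta/\bar\beta)\rangle\le \tfrac12 g+80\,\langle\mathrm{kl}(\beta\|\bar\beta)\rangle.\tag{4}$$

By homogeneity assume $\bar\beta=1$ (if $\bar\beta=0$, all terms vanish). Let $\psi=\min(\beta-1,1)$ and $a=\langle\sqrt\alpha\rangle\le\sqrt e$. Since $\langle\psi\rangle\le0$,

$$\langle\alpha\psi\rangle\le\langle(\alpha-a^2)\psi\rangle\le\tfrac14\mathrm{Var}_\mu\sqrt\alpha+\langle(\sqrt\alpha+a)^2\psi^2\rangle\le\tfrac12g+2e\langle(\beta+1)\psi^2\rangle.$$

Moreover $\alpha\log\beta\le\alpha\psi+e\beta\log\beta\cdot\mathbf 1\{\beta>2\}$. By (1) we have $(\beta+1)\psi^2\le12\,\mathrm{kl}(\beta\|1)$ for all $\beta$, and $\beta\log\beta\le5\,\mathrm{kl}(\beta\|1)$ for $\beta>2$. As $29e<80$, this proves (4).

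Now let $D_t=E\sum_v\mathrm{kl}(p_t\|Q_t)$, and let $G_t=E\sum_vg$ for the quantity $g$ of step $t$. Where trimming occurs, the derivative of $\mathrm{kl}(\cdot\|Q_{t-1})$ is at least 1. This and convexity give

$$D_{t-1}+\kappa_{t-1}\le E\sum_v\langle\mathrm{kl}(c\|\bar\beta)\rangle,\qquad D_t\ge E\sum_v\langle\mathrm{kl}(\alpha\|\beta)\rangle.$$

Direct expansion shows that $\langle\mathrm{kl}(c\|\bar\beta)\rangle-\langle\mathrm{kl}(\alpha\|\beta)\rangle=-g+\langle\alpha\log(\beta/\bar\beta)\rangle$. Also $E\sum_v\langle\mathrm{kl}(\beta\|\bar\beta)\rangle=I_t$. So (4) yields $D_{t-1}+\kappa_{t-1}+G_t/2\le D_t+80I_t$. Since $D_N=0$, summing gives

$$D_0+\kappa+\tfrac12\sum_tG_t\le80\sum_tI_t.\tag{5}$$

*Recovering the bits.* By the chain rule, and because further conditioning can only increase an expected log posterior,

$$\sum_{u,\sigma}\mathrm{kl}(\tilde P\|Q)\le D_0+\sum_tE_{\tilde P}\log\big(2\tilde P(\sigma_t\mid U,\sigma_{<t},\omega_{t-1})\big).$$

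Write $U_t=(z,z')$ and $U_{>t}=v$. By (3), the $\tilde P$-masses of $(\omega_{t-1},U,\sigma_{\le t})$ for the two values of $\sigma_t$ are

$$\tfrac12w\,\mu(z)\mu(z')\alpha(z)\quad\text{and}\quad\tfrac12w\,\mu(z)\mu(z')\alpha(z'),$$

where $w=P(\omega_{t-1},U_{<t},\sigma_{<t})\prod_{s<t}\chi_s$ does not depend on $\sigma_t$. Their joint contribution to the $t$-th term is nonnegative. Bounding each $\chi_s$ by 1 therefore shows that this term is at most $G_t$.

On $(U,\sigma)$ we thus have $h^2(\tilde P,Q)\le D_0+\sum_tG_t$, and $h^2(P,\tilde P)\le\kappa$ because $\tilde P\le P$. The triangle inequality gives $h^2(P,Q)\le3\kappa+\frac32(D_0+\sum_tG_t)$, and (5) completes the proof. $\square$

To apply the lemma, define the *encounter* $Z^i_t$ of node $i$ at step $t$. If $i$ is in contact with $j$ (possibly $j=i$), it consists of $j$ and the memory of $j$ just before step $t$. Otherwise it is blank. The final memory of $i$ is determined by $x_i$, the sequence $Z^i$, and the observations of the nodes named in $Z^i$. Alongside the run we execute the following, with independent randomness.

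---
**Listener**

1. In each cycle, choose a uniformly random node $j$. Record its memory throughout that cycle.
2. At each step $t$, with probability $1/n$, record $u_t$ and its memory just before the step.

---

Let $W$ be the whole record, including the listener's choices, and let $J$ be the set of recorded nodes. The set $J$ is independent of the data, its law is invariant under permutations, and $E|J|\le2T$.

A node has at most two contacts per cycle on average. With $M$-bit memories, each cycle therefore adds $O(M)$ expected bits to the record. With $B$-bit contacts it adds $O(BT)$. These estimates hold for every $x$, so both conditionally on $x$ and unconditionally,

$$H(W)\le CK.\tag{6}$$

From $W$ we form a sequence $Z'^{\,i}$ for each node $i$. At a step where $i$ is the caller, $Z'^{\,i}_t$ consists of the node $j$ chosen for that cycle and its current memory. At any other step it is the item recorded by rule 2, or blank if there is none. Running the program of $i$ on these encounters gives its *replay*, which is a function of $x_i$, $W$ and $x_J$.

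**Theorem 1.** *For every protocol with budget $K$ and every fixed $x$, we have $\sum_{i=1}^nh^2(Z^i,Z'^{\,i})\le CK$.*

*Proof.* Let $\omega_t=(f_1,\dots,f_t)$, and take a second listener with record $W^*$. Given $\omega_N$, the terms of $Z'^{\,i}$ are independent and have the laws required by Lemma 1. The second listener supplies $Z''^{\,i}$. By the lemma and data processing, it suffices to bound $\sum_{t,i}I(Z^i_t;W,W^*\mid\omega_{t-1})$.

Given $\omega_{t-1}$, the encounter of $u_t$ is equivalent to $f_t$, and that of any other node $i$ is equivalent to $\mathbf 1\{f_t=i\}$. For every probability vector $p$, (1) gives $\mathrm{kl}(1-p_i\|1-\frac1n)\le4\,\mathrm{kl}(p_i\|\frac1n)$. Applying this to the posterior of $f_t$ yields

$$\sum_iI(Z^i_t;W,W^*\mid\omega_{t-1})\le6\,I(f_t;W,W^*\mid\omega_{t-1}).$$

By the chain rule the right side sums over $t$ to at most $12H(W)$, and (6) applies. $\square$

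The theorem concerns each node separately. It does not say that the replays have the same joint law as the nodes.

## 4 Newscast inference and averaging

The record $W$ may be a very complicated function of the data. We now show that random examples can take its place. The proof uses conditioning on random coordinates, as in [12, 13].

**Theorem 2.** *In every inference task, every protocol with budget $K$ has loss at least*

$$R(m)-C\sqrt{K/m}\qquad\text{for all }1\le m\le n.$$

*Proof.* We may assume $m\ge2$ and $m\ge K$, since otherwise the bound is trivial. By Theorem 1 and (2), replacing every output by that of the replay changes the loss by at most $C\sqrt{K/n}$.

Draw independent uniform nodes $i_1,i_2,\dots$. Let $\mathcal E_l$ consist of the listener's choices, the examples of the nodes in $J$, and $e_{i_1},\dots,e_{i_l}$. The chain rule gives

$$\sum_{l<\lfloor m/2\rfloor}I(W;e_{i_{l+1}}\mid\mathcal E_l)\le H(W)\le CK.$$

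Fix $l$ for which the term is at most $CK/m$, and put $i=i_{l+1}$. The loss of the replay of $i$ is a function of $(\mathcal E_l,W,e_i)$. Redraw $W$ from its law given $\mathcal E_l$ alone. By Pinsker's inequality, the expected loss changes by at most $C\sqrt{K/m}$.

The output is now a randomized function of $i$, $x_i$ and $\mathcal E_l$. The event $|J|>m/2$ has probability at most $4T/m\le4\sqrt{K/m}$. Conditionally on its complement, $J\cup\{i_1,\dots,i_l\}$ has at most $m$ elements, is permutation invariant in law, and is independent of $i$ and of the data. It can therefore be extended to a uniformly random set of $m$ nodes, and the conditional loss is at least $R(m)$. $\square$

There is an immediate converse. If any given example can be computed and announced to all nodes in $\tau$ cycles, then loss $R(m)$ is attained in $m\tau$ cycles, with unlimited memory. So when $\tau$ and $B$ are polylogarithmic, and up to any fixed tolerance in the loss, a task is solvable in polylogarithmic time exactly when it is learnable from polylogarithmically many examples.

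For example, let a fixed stationary, irreducible and aperiodic finite Markov chain have states $y_1,\dots,y_n$, and let node $i$ observe an emission $x_i$ of $y_i$ through a fixed channel. If $m=o(n)$, the distance from a typical node to the nearest example tends to infinity. Mixing of the chain then gives $R(m)=R(0)-o(1)$. Taking $m\approx\sqrt{Kn}$, no protocol with $K=o(n)$ decodes this hidden Markov model asymptotically better than silent nodes do.

As a second example, consider a non-local E-step. Draw $n/2$ samples from the equal mixture of $\mathcal N(\pm(1,1),I)$, and give the two coordinates of each sample to two partner nodes. Both must output the responsibility of the first component, under absolute loss. Examples help a node only if they include it or its partner, so $R(m)\ge R(0)-2m/n$. Taking $m\approx n^{2/3}K^{1/3}$ shows that the loss is at least $R(0)-C(K/n)^{1/3}$. Halving the silent loss therefore takes $\Omega(\sqrt{n/B})$ cycles, or $\Omega(n/M)$ cycles with $M$-bit memories.

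For $B,M=\Theta(\log n)$ these bounds are tight up to logarithmic factors. A node with small memory can wait $O(n)$ cycles to meet its partner. With unlimited memory it can use the following version of the two-hop relay of [7].

---
**Relay** (for node $i$)

1. For $T$ cycles, give $i$ and its rounded value to each node called, which stores them.
2. For $T$ more cycles, ask each node called for the value of the partner of $i$.

---

For $T\le\sqrt n$, step 1 reaches $\Omega(T)$ nodes with constant probability, so step 2 succeeds with probability $\Omega(T^2/n)$. Hence $O(\sqrt n)$ cycles give any fixed accuracy.

We turn to Gaussian graphical models, where the posterior means $y_i$ of the hidden variables are linear in the observations. Here every example is itself obtainable by averaging, so Theorem 2 converts any protocol into one of the following form. The coefficients are computed in advance from the model.

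---
**Averaging scheme** (for node $i$)

1. Set $\hat y_i=a_ix_i$.
2. For $l=1,\dots,r$, compute $w_l=\sum_jc_{lj}x_j$ by gossip averaging, and add $b_{il}w_l$ to $\hat y_i$.

---

**Theorem 3.** *Fix $\gamma>0$. Let $x\in\mathbb R^n$ be a centered Gaussian vector whose covariance has eigenvalues in $[n^{-\gamma},n^\gamma]$. Let each $y_i$ be a linear function of $x$ with variance at most $n^\gamma$, and let the loss be $\min\{1,(\hat y_i-y_i)^2\}$. For every protocol with budget $K$ and every $\varepsilon\in[1/n,1]$, there is an averaging scheme with $r=O(K/\varepsilon^2)$ whose loss exceeds that of the protocol by at most $\varepsilon$. It runs in $O_\gamma(r\log n)$ cycles, with contacts and memories of $O_\gamma(\log n)$ bits.*

*Proof.* Let $L$ be the loss of the protocol. By Theorem 2 and $R(n)=0$, some $m=O(K/\varepsilon^2)$ has $R(m)\le L+\varepsilon/2$. Fix a set $S$ of $m$ nodes whose examples attain loss at most $R(m)$. Let $V$ be the span of the random variables $x_j,y_j$ for $j\in S$, with an orthonormal basis $w_1,\dots,w_q$, where $q\le2m$.

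Given $x_i$ and these examples, $y_i$ is Gaussian. The loss is a nondecreasing function of the absolute error, so the conditional mean is an optimal prediction. This is the projection of $y_i$ on $V+\mathrm{span}(x_i)$, which has the form required by the scheme.

It remains to control precision. Identify linear forms in $x$ with their coefficient vectors, and let $\Pi$ be the Euclidean projection on $V$. The residual variance of $x_i$ given $V$ is at least $n^{-\gamma}(1-\Pi_{ii})$. Since $\Pi$ has trace $q$, at most $2q$ nodes have $\Pi_{ii}>1/2$. For each of them we compute $y_i$ itself as one more weighted sum. Then $r\le6m$, and all coefficients $a_i,b_{il},c_{lj}$ are bounded by $n^{O_\gamma(1)}$. The observations obey such a bound too, except with probability $\varepsilon/8$.

The push-sum protocol [1] computes the average of values $v_j$ at all nodes, within $\eta\sum_j|v_j|$ and with probability $1-\delta$, in $O(\log n+\log\frac1\eta+\log\frac1\delta)$ cycles. Its messages and state are formed by halving and adding. With rounded inputs, $O_\gamma(\log n)$ cycles and bits per sum therefore make every output accurate within $\varepsilon/8$, except with a further probability $\varepsilon/8$. The loss is 2-Lipschitz and at most 1, so it increases by at most $\varepsilon/2$. $\square$

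In particular, a $T$-cycle protocol with $O(\log n)$-bit memories is matched within $\varepsilon$ by $O(T\log^2n/\varepsilon^2)$ cycles of averaging. This holds model by model, however nonlinear the protocol is.

## 5 Learning a mixture from split samples

The bounds so far concern tasks with many outputs. A learning algorithm needs only the parameters, and might hope to avoid the E-step altogether. We show that it cannot always do so.

Let $n$ be even, and draw $n/2$ samples from the mixture in $\mathbb R^{d+1}$

$$p_\theta=\frac1d\sum_{s=1}^d\mathcal N\big((\Delta s,\ \theta\mathbf e_s),\,I\big),\tag{7}$$

where $\mathbf e_s$ is the $s$-th unit vector of $\mathbb R^d$, $\Delta$ is known, and only $\theta\in[0,1]$ is unknown. Node $2p-1$ observes the first coordinate of sample $p$, and node $2p$ observes the vector $b_p$ of the remaining $d$ coordinates. Node 1 must output an estimate $\hat\theta$.

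We need an inequality of Jayram [14], which was brought to distributed estimation in [15]. We include its short proof.

**Lemma 2.** *Let $L_1,\dots,L_k$ be nonnegative random variables, and put $L_X=\prod_{p\in X}L_p$. If $EL_X=1$ for every set $X$, then $E(\sqrt{L_{\{1,\dots,k\}}}-1)^2\le4\sum_pE(\sqrt{L_p}-1)^2$.*

*Proof.* Put $v_X=\sqrt{L_X}-1$ and $\phi_X=Ev_X^2$. For disjoint sets, $2Ev_Xv_Y=\phi_X+\phi_Y-\phi_{X\cup Y}$. For a partition into $t$ blocks, expanding $E(\sum_Xv_X)^2\ge0$ shows that the sum of $\phi_{X\cup Y}$ over unordered pairs of blocks is at most $t\sum_X\phi_X$. Merging the blocks along a random perfect matching thus multiplies $\sum_X\phi_X$ by at most $t/(t-1)$ on average. Pad with constants until $k$ is a power of two, and iterate. The product of the factors is below $\prod_{l\ge1}(1-2^{-l})^{-1}<4$. $\square$

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. Consider any protocol with $B$-bit contacts and $T$ cycles for the split mixture (7), and let*

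$$n_*=\Big(\frac{nBT}{d}+BT^2\Big)\log n,\qquad\theta_1=c/\sqrt{n_*}.$$

*Then for $\theta=0$ or for $\theta=\theta_1$, we have $|\hat\theta-\theta|\ge\theta_1/2$ with probability at least $1/3$.*

*Proof.* Give node $2p-1$ also the component label $s_p$ of its sample, which can only help. Let $\Omega$ consist of the odd nodes' observations, all contacts, and all bits sent. It determines $\hat\theta$. Unless stated otherwise, expectations are under $\theta=0$, when the $b_p$ are independent standard Gaussian vectors, independent of the odd nodes' observations.

Let $\Gamma_p$ be the set of vectors $b$ for which node $2p$, on receiving the bits in its final list of contacts, would send the bits in that list. Given the contacts and the odd nodes' observations, a value of $\Omega$ occurs exactly when $b_p\in\Gamma_p$ for all $p$. Consequently, shifting $b_p$ by $\theta_1\mathbf e_{s_p}$ for all $p\in X$ multiplies the law of $\Omega$ by $\prod_{p\in X}L_p$, where

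$$L_p-1=E[\rho(b_p[s_p])\mid\Omega],\qquad\rho(z)=e^{\theta_1z-\theta_1^2/2}-1.$$

By Lemma 2, the laws of $\Omega$ under $0$ and $\theta_1$ satisfy

$$h^2\le4\sum_pE(L_p-1)^2.\tag{8}$$

Let $\hat\rho$ be $\rho(z)\mathbf 1\{|z|\le2\sqrt{\log n}\}$ minus its Gaussian mean. For small $c$ we have $2\theta_1\sqrt{\log n}\le1$, so $|\hat\rho|\le\Lambda$ with $\Lambda=C\theta_1\sqrt{\log n}$. Since $E\rho^4\le C\theta_1^4$, the Cauchy–Schwarz inequality gives $E(\rho-\hat\rho)^2\le C\theta_1^2/n$. Define

$$F_p=\Lambda^{-2}\big(E_b[\hat\rho(b[s_p])\mid b\in\Gamma_p]\big)^2\in[0,1],$$

where $b$ is standard Gaussian, and $F_p=0$ if $\Gamma_p$ is null. Then

$$\sum_pE(L_p-1)^2\le2\Lambda^2\sum_pEF_p+C\theta_1^2.\tag{9}$$

The variable $F_p$ depends only on $s_p$ and the final list of node $2p$. Let $F'_p$ be its value in the replay. Theorem 1 and (2) give

$$\sum_pEF_p\le2\sum_pEF'_p+CK.$$

Call a sample *touched* if one of its two nodes is in $J$. Touched samples contribute at most $E|J|\le2T$ to $\sum_pEF'_p$. Let $\mathcal E$ consist of the listener's choices and the touched samples, labels included. Given $\mathcal E$, the other samples are independent, so their mutual informations with $W$ sum to at most $H(W)\le CK$. Let $F''_p$ be the value of $F'_p$ when an untouched sample $p$ is redrawn independently of $(\mathcal E,W)$, and let $F''_p=0$ for a touched sample. Mutual information bounds the squared Hellinger distance to independence, so (2) gives

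$$\sum_pEF'_p\le2\sum_pEF''_p+CK.$$

Finally fix $(\mathcal E,W)$, and let $\nu$ be the number of encounters in the replay of node $2p$. Its replayed list $\Xi$ is a function of the redrawn vector $b$, takes at most $2^{B\nu}$ values, and has the sets $\Gamma_p$ as its level sets. The redrawn label is uniform and independent of $b$. Pinsker's inequality and the independence of the coordinates of $b$ give

$$E[F''_p\mid\mathcal E,W]\le\frac2d\sum_{s=1}^dI(b[s];\Xi)\le\frac2dH(\Xi)\le\frac{2B\nu}d.$$

Since $E\nu\le2T$, we obtain $\sum_pEF_p\le C(nBT/d+BT^2)$. By (8) and (9), $h^2\le C\theta_1^2n_*=Cc^2$. For small $c$ we have $h\le1/3$, so the two error probabilities of the test $\hat\theta\ge\theta_1/2$ sum to at least $2/3$. $\square$

Thus error $O(n^{-1/2})$, with probability above $2/3$ for every $\theta$, requires

$$T=\Omega\Big(\min\Big\{\frac d{B\log n},\ \sqrt{\frac n{B\log n}}\Big\}\Big).$$

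For comparison, let $d\le n^{O(1)}$, let $B$ be a large multiple of $\log n$, and let $\Delta$ be a large multiple of $\sqrt{\log n}$. The odd nodes then know their labels with high probability. If they could call their partners by address, one contact and one average of the values $b_p[s_p]$ would give error $O(n^{-1/2})$ in $O(\log n)$ cycles. Uniform gossip achieves the same when the samples are not split.

With split samples and $\log n\le T\le\sqrt n$, the relay of Section 4 delivers each label independently with probability $\Omega(T^2/n)$. Averaging the corresponding values gives error $O(1/T)$, with probability $0.9$, in $O(T)$ cycles. For $d\ge n$ this matches Theorem 4 within a factor $O(\log n)$. For $d\ge\sqrt n\log n$, the number of cycles needed for the centralized rate lies between $\Omega(\sqrt n/\log n)$ and $O(\sqrt n)$.

## 6 Summary and extensions

We showed that under uniform contacts and bounded messages or memories, a typical node can be simulated from one short common record. For tasks with bounded loss this ties the cost of gossip to the learning curve. In polynomially conditioned Gaussian models it reduces every protocol to local steps and averages, the two operations of Newscast EM. For mixtures with split samples it gives a polynomial lower bound on learning one parameter, tight up to logarithmic factors in high dimension.

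Several questions remain. Theorem 4 needs observations much longer than the $BT$ bits that a node can send. We have not proved a polynomial lower bound for a single aggregate of $O(\log n)$-bit observations, such as the exact number of distinct values. Our bounds also rely on uniform contacts, and do not cover protocols that choose partners from address caches. It would be interesting to know how much control over contacts is needed to escape them. Finally, outside Gaussian models an example may itself be expensive to compute, and we do not know for which other graphical models averaging can replace every protocol.
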